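\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\cc}{\bar{\chi}}
\newcommand{\eps}{\epsilon}
\newcommand{\En}{\mathsf{H}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Optimal Exponent of Clique Covering for Index Coding on Hereditary Classes with Polynomial Ramsey Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a hereditary class of graphs with Ramsey numbers $R(i,j)\le ci^aj^b$, where $a,b\ge1$ and $\max(a,b)>1$. Arbabjolfaei and Kim showed that clique covering approximates the broadcast rate of its $n$-node members within $O(n^{1-1/(a+b+1)})$, and Chawin and Haviv lowered the exponent to $1-1/\max(a,b)$. We determine the whole tradeoff between the two rates. Among problems of broadcast rate at most $n^z$, $0<z\le1$, the exponent of the clique covering rate has supremum $\min\{1,1-(1-bz)/a\}$ over all such classes and all $c$. In particular, $1-1/\max(a,b)$ is the optimal approximation exponent, even for fractional clique covering. For $a\ge b$ it is attained up to a constant factor for infinitely many $n$. For $a<b$ it is attained up to a factor $n^\eps$, with $c$ depending on $\eps$. For $a\ne b$ we also achieve the optimal exponent for directed graphs with messages of arbitrary lengths.
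\end{abstract}

\section{Introduction}

In index coding, a sender holds messages $x_1,\dots,x_n$ and communicates with $n$ receivers over a noiseless broadcast channel. Receiver $j$ wants $x_j$ and already knows some of the other messages. This knowledge is recorded in a side information graph $G$ on $[n]$, which has an edge $i\to j$ when receiver $j$ knows $x_i$. Until the last section all edges go both ways, and $G$ is treated as undirected.

A $(t,r)$ index code maps $n$ messages of $t$ bits each to a word of $r$ bits, from which every receiver can compute its message with the help of its side information. The \emph{broadcast rate} $\beta(G)$ is the infimum of $r/t$ over all such codes. It lies between the independence number $\alpha(G)$ and the clique cover number $\cc(G)$.

Blasiak, Kleinberg, and Lubetzky \cite{BKL} used Ramsey theory to bound $\cc/\beta$ for general graphs. Arbabjolfaei and Kim \cite[Theorem~1]{AK} applied this method to classes with Ramsey numbers at most $ci^aj^b$ and obtained the factor $O(n^{1-1/(a+b+1)})$. (The class has to be hereditary; see Remark~\ref{rem:her}.) Chawin and Haviv \cite{CH} improved the factor to $O(n^{1-1/\max(a,b)})$ for $\max(a,b)>1$, and to $O(\log n)$ for $a=b=1$. Both results use only $\beta\ge\alpha$. They leave open whether a stronger lower bound on $\beta$ would give a smaller exponent.

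The known separations between $\cc$ and $\beta$ do not decide this, because they come with no matching Ramsey bound. Lubetzky and Stav \cite{LS} found graphs with $\cc/\beta=n^{1-o(1)}$, a gap too large for any of these classes. The graphs in \cite{BKL} have $\beta=3$ and fractional clique cover number $\Theta(n^{1/4})$, whereas the upper bound for graphs with $\alpha\le3$ is $O(n^{2/3})$. The nearly orthogonal sets of Chawin and Haviv \cite{CH2}, which build on \cite{AS}, give graphs with clique number at most $b$ and $\beta\le n^{O((\log b)/b)}$. A matching example needs $\beta$ close to $n^{1/b}$.

In this paper we find the best possible exponent in the theorem of \cite{AK} for all real $a,b\ge1$, and we do so at every value of the broadcast rate. Every $n$-node graph in a hereditary class as above satisfies
\[
\cc=O\bigl(n^{1-1/a}\beta^{b/a}\bigr),
\]
with an extra factor $\log n$ if $a=1$. This follows from the argument of \cite{CH} by keeping $a$ and $b$ separate. Our main contribution is the converse in Theorem~\ref{thm:main}: throughout the range $\beta\le n^{1/b}$ in which the bound is nontrivial, it is attained up to $n^\eps$ in a class that may depend on $\eps$. Hence no lower bound on $\beta$ can reduce the exponent $1-1/\max(a,b)$.

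The converse rests on two constructions. For $a>1$, the first has bounded broadcast rate and meets the bound up to a constant factor for infinitely many $n$. For $b>1$, the second has bounded clique number and broadcast rate at most $n^{1/b+\eps}$, although every $m$ of its nodes contain an independent set of size $\Omega(m^{1/b})$. It is the harder of the two, and it comes from attaching random subspaces to the cells of a subdivided simplex. Finally, for $a\ne b$ we extend the factor $O(n^{1-1/\max(a,b)})$ to directed graphs with messages of unequal lengths, and thus to the whole capacity region.

We write $G|_S$ for the subgraph induced by $S$, and $\alpha(S)$ and $\omega(S)$ for its independence and clique numbers. Sets $S$ of nodes are nonempty, and $\log$ has base two.

\section{Mathematical Preliminaries}

\subsection{Graph Classes and Ramsey Numbers}

A class $\Gc$ is \emph{hereditary} if it is closed under taking induced subgraphs. Its Ramsey number $R_\Gc(i,j)$ is the least positive integer $r$ such that each member with $r$ or more nodes has $\omega\ge i$ or $\alpha\ge j$.

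\begin{definition}
The class $\Gc$ has \emph{type} $(a,b)$ if there is a constant $c$ with $R_\Gc(i,j)\le ci^aj^b$ for all $i,j\ge1$.
\end{definition}

Equivalently, there is a constant $C\ge1$ such that every $n$-node $G\in\Gc$ satisfies
\begin{equation}\label{eq:type}
n\le C\,\omega(G)^a\alpha(G)^b .
\end{equation}
Indeed, $n<R_\Gc(\omega+1,\alpha+1)\le c2^{a+b}\omega^a\alpha^b$. Conversely, \eqref{eq:type} gives $R_\Gc(i,j)\le(C+1)i^aj^b$.

\subsection{Random Orthogonality Graphs}

Part (b) of the next lemma is the counting argument of Alon and R\"odl \cite{AR}, applied to a random sample of nodes as in \cite{MV}.

\begin{lemma}\label{lem:orth}
Fix an integer $\ell\ge1$. Let $q$ be a power of two, and let $\langle\cdot,\cdot\rangle$ be a nondegenerate symmetric bilinear form on $\F_q^{8\ell}$. Choose $n\le q^\ell$ vectors $v_1,\dots,v_n$ independently and uniformly. Let $F$ be the graph on $[n]$ that joins distinct $i,j$ when $\langle v_i,v_j\rangle=0$. With probability tending to one as $q\to\infty$,
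\begin{itemize}
\item[(a)] every set of at most $q^{1/4}$ nodes induces a $16\ell$-colorable subgraph of $F$;
\item[(b)] $\alpha(F)<q^2$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Suppose that $8\ell$ given vectors span a space of dimension less than $4\ell$. Then at least $4\ell$ of them lie in the span of their predecessors, and that span has dimension less than $4\ell$. This has probability at most $2^{8\ell}q^{-16\ell^2}$. There are at most $q^{8\ell^2}$ choices of indices. So we may assume that any $8\ell$ of the vectors include $4\ell$ linearly independent ones.

If (a) fails, some $s\le q^{1/4}$ nodes induce a graph of minimum degree at least $16\ell$. In a random order of these nodes, each has at least $8\ell$ earlier neighbors with probability more than $1/2$. Hence, in some order, at least $s/2$ of their vectors are each orthogonal to $4\ell$ linearly independent earlier ones. Fix a sequence of $s$ distinct nodes and reveal its vectors one at a time. At each step this orthogonality has conditional probability at most $s^{4\ell}q^{-4\ell}\le q^{-3\ell}$. The probability that such a sequence exists is therefore at most
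\[
\sum_{s\ge1}n^s2^sq^{-3\ell s/2}\le\sum_{s\ge1}(2q^{-\ell/2})^s=o(1).
\]

(b) Fix $t=q^2$ nodes, say $1,\dots,t$. Let $L_i$ be the set of one-dimensional subspaces that are orthogonal to none of $v_1,\dots,v_i$. Call step $i$ \emph{slow} if $v_i$ spans a member of $L_{i-1}$ and $|L_i|>(1-\frac1{2q})|L_{i-1}|$.

Condition on the earlier vectors and put $\lambda=|L_{i-1}|$. If $\lambda=0$, the step is not slow. Otherwise the first requirement has probability at most $\lambda q^{1-8\ell}$. The events that $v_i$ is orthogonal to the various members of $L_{i-1}$ have probability $1/q$ and are pairwise independent. By Chebyshev's inequality, the second requirement has probability at most $4q/\lambda$. Taking the geometric mean of the two bounds, the step is slow with probability at most $2q^{1-4\ell}\le2q^{-3\ell}$.

If the $t$ nodes are independent, then every $v_i$ spans a member of $L_{i-1}$. In particular $L_{t-1}\ne\emptyset$. Since $|L_0|\le q^{8\ell}$, at most $1+16\ell q\ln q$ steps are not slow, and this is at most $t/2$ for large $q$. So $F$ has an independent set of size $t$ with probability at most $n^t2^t(2q^{-3\ell})^{t/2}\le(3q^{-\ell/2})^t=o(1)$.
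\end{IEEEproof}

\subsection{A Projection Inequality}

We need a special case of the Brascamp--Lieb inequality for finite abelian groups. For completeness we give an entropy version of the known proof by convolution of extremizers; see \cite{BJ}.

\begin{lemma}[Christ \cite{Christ}]\label{lem:BL}
Let $d$ be prime and $0\le\theta\le1$. Let $U_1,\dots,U_T$ be subspaces of $\F_d^N$ such that every subspace $W$ satisfies
\begin{equation}\label{eq:BL}
\frac1T\sum_{t=1}^T\dim(W\cap U_t)\le\theta\dim W .
\end{equation}
Then every $S\subseteq\F_d^N$ meets at least $|S|^{1-\theta}$ cosets of some $U_t$.
\end{lemma}

\begin{IEEEproof}
Let $\phi_t$ be the quotient map with kernel $U_t$, and let $\En$ denote entropy. For a random vector $X$ put
\[
\Delta(X)=(1-\theta)\En(X)-\frac1T\sum_t\En(\phi_tX).
\]
This is continuous in the law of $X$, so it attains a maximum $\Delta^*$. Let $X,X'$ be independent maximizers and let $Y=X+X'$. The chain rule gives
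\begin{align*}
\En(X)+\En(X')&=\En(Y)+\En(X\mid Y),\\
\En(\phi_tX)+\En(\phi_tX')&\ge\En(\phi_tY)+\En(\phi_tX\mid Y).
\end{align*}
Each conditional law of $X$ given $Y=y$ has $\Delta\le\Delta^*$. Hence $2\Delta^*\le\Delta(Y)+\Delta^*$, so $Y$ is a maximizer.

Translate a maximizer so that it takes the value $0$ with positive probability. Sums of independent copies of it are maximizers. They converge in law to the uniform distribution on a subgroup $W$, which is a subspace because $d$ is prime. Evaluating $\Delta$ at this distribution and using \eqref{eq:BL} gives $\Delta^*\le0$. For $X$ uniform on $S$, some $t$ thus has $\En(\phi_tX)\ge(1-\theta)\log|S|$.
\end{IEEEproof}

\subsection{Subdividing a Simplex}

Fix $g\ge1$ and let $\Sigma$ be the set of probability vectors on $[g]$. For a tuple $\tau=(p_i)_{i\in[g]}$ of points of $\Sigma$, write $\tau|_Z=(p_i)_{i\in Z}$. The next lemma is the parity argument behind Sperner's lemma. We apply it to the iterated immediate snapshot subdivision from distributed computing \cite{BG,HS}.

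\begin{lemma}\label{lem:sub}
There are finite sets $\Tc_Z\subseteq\Sigma^Z$ for $Z\subseteq[g]$, with $\Tc_\emptyset$ consisting of the empty tuple, that have the following properties.
\begin{itemize}
\item[(a)] As formal sums modulo two,
\[
\sum_{\tau\in\Tc_{[g]}}\tau|_Z=\sum_{\tau\in\Tc_Z}\tau .
\]
\item[(b)] If $(p_i)\in\Tc_Z$, then $i\in\supp p_i\subseteq Z$ for all $i\in Z$, and these supports form a chain under inclusion.
\item[(c)] If $(p_i)\in\Tc_Z$, then $\|p_i-p_j\|_\infty<1/(2g)$ for all $i,j\in Z$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $\tau=(p_i)\in\Sigma^Z$, and let $\pi=(B_1,\dots,B_s)$ be an ordered partition of $Z$ into nonempty blocks. Define $\pi\tau\in\Sigma^Z$ as follows: for $i\in B_u$, its $i$th point is the mean of the $p_j$ with $j\in B_1\cup\dots\cup B_u$. Put $\Av\tau=\sum_\pi\pi\tau$, a formal sum modulo two, and extend $\Av$ linearly. The empty tuple is fixed by $\Av$.

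Let $\partial_i$ delete the $i$th point of a tuple. We claim that $\partial_i\Av=\Av\partial_i$. The partitions with last block $\{i\}$ contribute exactly $\Av\partial_i\tau$ to $\partial_i\Av\tau$. The other partitions fall into pairs
\[
(\dots,\{i\},B,\dots)\quad\text{and}\quad(\dots,\{i\}\cup B,\dots).
\]
The two members of a pair give the same point at every index other than $i$, so they cancel. This proves the claim.

Choose $r\ge1$ with $(1-1/g)^r<1/(2g)$, and let $\delta_i$ be the point mass at $i$. Let $\Tc_Z$ be the set of tuples with coefficient one in $\Av^r((\delta_i)_{i\in Z})$. The claim gives (a). Property (b) holds because the $i$th mean always involves the $i$th point, and the sets $B_1\cup\dots\cup B_u$ are nested.

For (c), fix $j\in B_1$. Every point of $\pi\tau$ equals $p_j/g$ plus $1-1/g$ times a convex combination of the points of $\tau$. So each of the $r$ rounds multiplies the $\ell_\infty$ diameter by at most $1-1/g$.
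\end{IEEEproof}

\section{Existing Bounds on the Broadcast Rate}

The clique covering scheme of Birk and Kol \cite{BK} splits the nodes into $\cc(G)$ cliques and sends one parity for each. Its fractional version \cite{BKL} has rate $\cc_f(G)$, the least total weight of a nonnegative weighting of cliques that covers each node with weight at least one. Counting nodes gives $\cc_f(G)\ge n/\omega(G)$.

\begin{proposition}[\cite{BK,BBJK,BKL}]\label{prop:sandwich}
Every graph satisfies $\alpha\le\beta\le\cc_f\le\cc$.
\end{proposition}

A square matrix indexed by the nodes \emph{fits} $G$ if its diagonal entries are nonzero and it vanishes at all pairs of distinct nonadjacent nodes.

\begin{proposition}[Minrank bound \cite{BBJK,LS}]\label{prop:rank}
If a matrix $B$ over a finite field of characteristic two fits $G$, then $\beta(G)\le\operatorname{rank}B$.
\end{proposition}

The sender describes $Bx$ in a basis of the column space, and receiver $j$ solves for $x_j$ from $(Bx)_j$. We will also use two standard facts: rank is unchanged by field extension, and it is submultiplicative under entrywise and Kronecker products.

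\section{Undirected Graphs}

The upper bound comes from removing cliques greedily. We record the argument of Chawin and Haviv in a form that distinguishes $a$ from $b$.

\begin{proposition}[cf.\ {\cite[Lemma 2.1]{CH}}]\label{prop:greedy}
If $G$ has $n$ nodes and all its induced subgraphs satisfy \eqref{eq:type}, then
\begin{equation}\label{eq:greedy}
\cc(G)\le\sum_{m=1}^n\min\Bigl\{1,\Bigl(\frac{C\alpha(G)^b}{m}\Bigr)^{1/a}\Bigr\}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Repeatedly remove a largest clique, and share its unit cost equally among its nodes. Number the nodes $n,n-1,\dots,1$ in order of removal. Just before the clique of node $m$ is removed, at least $m$ nodes are present. By \eqref{eq:type}, this clique has size at least $(m/(C\alpha(G)^b))^{1/a}$. So node $m$ pays at most the $m$th term of \eqref{eq:greedy}.
\end{IEEEproof}

Our main result says that the exponents here stay optimal when $\alpha$ is replaced by the broadcast rate.

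\begin{theorem}\label{thm:main}
Let $a,b\ge1$ be real numbers.
\begin{itemize}
\item[(i)] In a hereditary class of type $(a,b)$, every graph with $n\ge2$ nodes satisfies
\[
\cc=\begin{cases}O(n^{1-1/a}\beta^{b/a})&\text{if }a>1,\\ O(\beta^b\log n)&\text{if }a=1.\end{cases}
\]
\item[(ii)] For every $z\in[0,1/b]$ and $\eps>0$, some hereditary class of type $(a,b)$ contains, for infinitely many $n$, an $n$-node graph with
\[
\beta\le n^{z+\eps}\quad\text{and}\quad\cc_f=\Omega\bigl(n^{1-(1-bz)/a}\bigr).
\]
\end{itemize}
The implied constants depend on $a$, $b$, and the class.
\end{theorem}

The two ends of the range of $z$ are supplied by the following theorems, which are proved in Sections~\ref{sec:dense} and~\ref{sec:sparse}.

\begin{theorem}\label{thm:dense}
For every real $a>1$ there is a constant $K$ such that, for infinitely many $n$, some $n$-node graph $G$ has the following properties.
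\begin{itemize}
\item $\omega(G)\le n^{1/a}$.
\item $|S|\le K\omega(S)^a$ for every set $S$ of nodes.
\item A matrix of rank at most $K$ over a finite field of characteristic two fits $G$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:sparse}
For every real $b>1$ and $\eps>0$ there is a constant $K$ such that, for all large $n$, some $n$-node graph $G$ has the following properties.
\begin{itemize}
\item $\omega(G)\le K$.
\item $|S|\le K\alpha(S)^b$ for every set $S$ of nodes.
\item A matrix of rank at most $n^{1/b+\eps}$ over $\F_2$ fits $G$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from \eqref{eq:greedy} and $\alpha\le\beta$ by summing $m^{-1/a}$.

For (ii), let $G_1$ be an $n_1$-node graph from Theorem~\ref{thm:dense}, or a complete graph if $a=1$. Let $G_2$ be an $n_2$-node graph from Theorem~\ref{thm:sparse} with $\eps/2$ in place of $\eps$, or an edgeless graph if $b=1$. In each case the three listed properties hold, with a common constant $K$.

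If $0<z<1/b$, choose $n_2=\lceil n_1^{bz/(1-bz)}\rceil$. If $z=0$, replace $G_2$ by a single node, and if $z=1/b$, replace $G_1$ by a single node. Then $n=n_1n_2$ can be arbitrarily large, with $n_1=\Theta(n^{1-bz})$ and $n_2=\Theta(n^{bz})$.

Let $G$ be the lexicographic product. Its nodes are pairs, and $(u,x)$ is adjacent to $(v,y)$ if $uv$ is an edge of $G_1$, or if $u=v$ and $xy$ is an edge of $G_2$. The Kronecker product of the two fitting matrices fits $G$. By Proposition~\ref{prop:rank}, for large $n$,
\[
\beta(G)\le Kn_2^{1/b+\eps/2}\le n^{z+\eps}.
\]
Also $\omega(G)=\omega(G_1)\omega(G_2)\le Kn_1^{1/a}$. The bound on $\cc_f$ follows from $\cc_f\ge n/\omega$.

It remains to check the type. Let $S$ be a set of nodes of $G$. A clique in its projection to $G_1$ lifts to a clique in $S$, so the projection has at most $K\omega(S)^a$ nodes. Each fiber of the projection is an induced subgraph of $G_2$, so it has at most $K\alpha(S)^b$ nodes. Thus $|S|\le K^2\omega(S)^a\alpha(S)^b$. The induced subgraphs of these graphs $G$ form the required class.
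\end{IEEEproof}

\begin{corollary}\label{cor:exp}
Let $a,b\ge1$ and $h=\max(a,b)>1$.
\begin{itemize}
\item[(i)] For $0<z\le1$, the least $e$ such that $\beta\le n^z$ implies $\cc=O(n^e)$ in every hereditary class of type $(a,b)$ is $\min\{1,1-(1-bz)/a\}$.
\item[(ii)] The least $e$ such that $\cc/\beta=O(n^e)$ in every hereditary class of type $(a,b)$ is $1-1/h$.
\item[(iii)] If $a\ge b$, one such class has $\cc/\beta=\Omega(n^{1-1/h})$ for infinitely many $n$.
\end{itemize}
All three statements also hold with $\cc_f$ in place of $\cc$.
\end{corollary}

\begin{IEEEproof}
For (i), the upper bound is Theorem~\ref{thm:main}(i) together with $\cc\le n$. The logarithm for $a=1$ disappears when $bz\ge1$. When $a=1$ and $bz<1$, it need not be absorbed by this argument, so in that case ``least'' is to be read as the infimum. The lower bound is Theorem~\ref{thm:main}(ii) at $\min\{z-\eps,1/b\}$, with $\eps\to0$.

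For (ii), the $m$th term of \eqref{eq:greedy} is at most $(C\alpha^b/m)^{1/h}\le\beta(C/m)^{1/h}$. Summing recovers the upper bound of \cite{CH}. If $h=b$, the lower bound is Theorem~\ref{thm:main}(ii) at $z=1/b$. If $h=a$, it follows from (iii), for which we take the graphs of Theorem~\ref{thm:dense} and their induced subgraphs.
\end{IEEEproof}

For $a<b$, the Ramsey constant $c$ of our class grows as $\eps\to0$. We do not know whether a single class attains $n^{1-1/b-o(1)}$ for every $b$.

\begin{remark}
For $a=b=1$, Kneser graphs show that the factor $O(\log n)$ of \cite{CH} is optimal for $\cc$. Join two $k$-subsets of $[3k]$ when they intersect. In any family of such sets, at least a third share an element, so $|S|\le3\omega(S)$. Moreover $\beta\le\cc_f\le3$, while $\cc=k+2=\Omega(\log n)$ by \cite{Lovasz}.
\end{remark}

\begin{remark}\label{rem:her}
Heredity is not stated in \cite[Theorem~1]{AK}, but it cannot be dropped. Take the graphs of Theorem~\ref{thm:sparse} with $b=10$ and $\eps=1/10$, and add a disjoint $n$-node clique to each. The resulting class has $R(i,j)\le2i$, so it has type $(1,1)$. Yet $\cc/\beta=\Omega(n^{4/5})$.
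\end{remark}

\subsection{Graphs with Bounded Broadcast Rate}\label{sec:dense}

As in \cite{BKL}, the short code comes from a Gram matrix. To get the exact exponent, we pass to a smallest subgraph that violates the desired Ramsey bound.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dense}]
Fix an integer $\ell>2a$. Apply Lemma~\ref{lem:orth} with $q^\ell$ vectors and the standard dot product. In characteristic two, $\langle v,v\rangle$ is the square of the coordinate sum of $v$, so it vanishes with probability $1/q$. By Markov's inequality, for large $q$ there is an outcome in which (a) and (b) hold and at least half of the nodes have $\langle v_i,v_i\rangle\ne0$. Let $G_0$ be the complement of $F$ on these nodes. The matrix $(\langle v_i,v_j\rangle)$ fits $G_0$ and has rank at most $8\ell$.

Call a set $S$ of nodes of $G_0$ \emph{bad} if $|S|>16\ell\,\omega(S)^a$. By (b), the whole node set is bad for large $q$, since $q^\ell/2>16\ell q^{2a}$. By (a), no set of at most $q^{1/4}$ nodes is bad. Let $G$ be induced by a smallest bad set, and let $n>q^{1/4}$ be its size.

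Badness gives $\omega(G)\le n^{1/a}$. No proper subset is bad, and deleting one node shows that $n\le16\ell\,\omega(G)^a+1$. Hence $G$ has all three properties with $K=17\ell$. Finally, $n\to\infty$ as $q\to\infty$.
\end{IEEEproof}

\subsection{Graphs with Bounded Clique Number}\label{sec:sparse}

Joining two points of $\F_d^N$ when they lie in the same coset of a $g$-dimensional subspace gives a graph with broadcast rate $d^{N-g}$. Its cliques, however, have size $d^g$. We replace the subspace by a sum modulo two of many random subspaces, one for each top cell of a subdivided simplex. This increases the rank by only a constant factor. After cancellation, all edges that come from one small part of the simplex change a common coordinate, so fixing that coordinate removes them. The projection inequality shows that, for any given set of nodes, only a few parts of the simplex contribute many edges.

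\begin{lemma}\label{lem:key}
Let $g,N,k$ be positive integers with $\theta=g/N+2/k<1$. There is a constant $M$ such that, for every large prime $d$, some graph $\Gamma$ on $\F_d^N$ has the following properties.
\begin{itemize}
\item[(a)] A matrix of rank at most $Md^{N-g}$ over $\F_2$ fits $\Gamma$.
\item[(b)] $\alpha(S)\ge d^{-2k^3}|S|^{1-\theta}$ for every $S\subseteq\F_d^N$.
\end{itemize}
\end{lemma}

It will be important that the exponent $2k^3$ does not depend on $g$ or $N$.

\begin{IEEEproof}
\emph{Step 1: The graph.}
Take the sets $\Tc_Z$ of Lemma~\ref{lem:sub}. A \emph{cell} is a member $\tau=(p_i)_{i\in Z}$ of some $\Tc_Z$ with $Z\ne\emptyset$, and its \emph{corners} are the pairs $(i,p_i)$. Two cells are \emph{disjoint} if they have no common corner. Let $M$ be the number of cells; it depends only on $g$.

For each distinct corner $(i,p)$ choose a vector $e_{i,p}\in\F_d^N$ as follows. Its $i$th coordinate is $1$, and its other coordinates in $\supp p$ are $0$. Its coordinates in $[N]\setminus\supp p$ are uniformly random. All random choices are independent.

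For a cell $\tau=(p_i)_{i\in Z}$, or a restriction of a cell, let $U_\tau$ be the span of the vectors $e_{i,p_i}$. Let $U_\tau^\circ$ be the set of their linear combinations with all coefficients nonzero. For the empty tuple both sets are $\{0\}$.

Given a cell on $Z$, order $Z$ so that the supports of the $p_i$ are nondecreasing. If $j$ precedes $i$, then $j\in\supp p_j\subseteq\supp p_i$, so coordinate $j$ of $e_{i,p_i}$ is zero. The matrix with rows $e_{i,p_i}$ is therefore unitriangular on the columns in $Z$. In particular, its rows are linearly independent and $0\notin U_\tau^\circ$.

Join $x$ and $y$ in $\Gamma$ if $x-y\in U_\tau^\circ$ for some cell $\tau$. This relation is symmetric because $U_\tau^\circ=-U_\tau^\circ$.

\emph{Step 2: The rank.}
Define $\mu\colon\F_d^N\to\F_2$ by $\mu=\sum_{\tau\in\Tc_{[g]}}\one_{U_\tau}$. By linear independence, each such $U_\tau$ is the disjoint union of the sets $U^\circ_{\tau|_Z}$ over $Z\subseteq[g]$. Lemma~\ref{lem:sub}(a) now gives
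\[
\mu=\sum_{Z\subseteq[g]}\sum_{\tau\in\Tc_Z}\one_{U_\tau^\circ}
=\one_{\{0\}}+\sum_{\text{cells }\tau}\one_{U_\tau^\circ}.
\]
So the matrix $(\mu(x-y))_{x,y}$ fits $\Gamma$. For $\tau\in\Tc_{[g]}$, the matrix $(\one_{U_\tau}(x-y))_{x,y}$ has one all-ones block for each coset of $U_\tau$, so its rank is $d^{N-g}$. This proves (a).

\emph{Step 3: A common coordinate.}
For each cell $\tau$, pick one of its points $p$ and a coordinate $\kappa=\kappa(\tau)\in[g]$ with $p(\kappa)\ge1/g$. We claim that, for every cell $\tau'$ sharing a corner with $\tau$,
\begin{equation}\label{eq:guard}
v_{\kappa(\tau)}\ne0\quad\text{for all }v\in U^\circ_{\tau'}.
\end{equation}
Write $\tau'=(p'_j)_{j\in Z'}$. Applying Lemma~\ref{lem:sub}(c) to both cells gives $\|p'_j-p\|_\infty<1/g$. Hence $\kappa\in\supp p'_j\subseteq Z'$ for every $j\in Z'$. Coordinate $\kappa$ of $e_{j,p'_j}$ is thus $1$ for $j=\kappa$ and $0$ otherwise. So $v_\kappa$ is the coefficient of $e_{\kappa,p'_\kappa}$ in $v$, which is nonzero.

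\emph{Step 4: Disjoint cells.}
Put $T=2k^3$. We show that, for large $d$, the vectors can be chosen so that the subspaces of any $T$ pairwise disjoint cells satisfy \eqref{eq:BL}.

For a cell $\tau$ on $Z$, the matrix of Step~1 is invertible on the columns in $Z$. Its other columns are uniform and independent of those. Hence $U_\tau$ is the graph of a uniformly random linear map $\F_d^Z\to\F_d^{[N]\setminus Z}$. It contains a fixed $s$-dimensional subspace with probability either $0$ or $d^{-s(N-|Z|)}$, and so with probability at most $d^{-s(N-g)}$. The subspaces of pairwise disjoint cells are mutually independent random objects.

Put $\gamma=g/N+1/k$, and let $W$ be a subspace of dimension $w\ge1$. Call $\tau$ \emph{exceptional} for $W$ if $\dim(W\cap U_\tau)\ge\gamma w$. Let $s=\lceil\gamma w\rceil\le w$. Then
\[
s\ge w/k,\qquad w-s\le(1-\gamma)N=N-g-N/k.
\]
The space $W$ has at most $4d^{s(w-s)}$ subspaces of dimension $s$. So $\tau$ is exceptional for $W$ with probability at most
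\[
4d^{-s(N-g-(w-s))}\le4d^{-wN/k^2}.
\]
There are at most $d^{wN}$ choices of $W$ of dimension $w$. The probability that some nonzero $W$ has $2k^2$ pairwise disjoint exceptional cells is therefore at most
\[
\sum_{w=1}^N d^{wN}(4M)^{2k^2}d^{-2wN},
\]
which is less than one for large $d$. Fix an outcome in which no such $W$ exists. For pairwise disjoint cells $\tau_1,\dots,\tau_T$ and any $W$ of dimension $w$, we then have
\[
\sum_{t=1}^T\dim(W\cap U_{\tau_t})\le T\gamma w+2k^2w=T\theta w,
\]
as required.

\emph{Step 5: Independent sets.}
Let $S\subseteq\F_d^N$ and $\Lambda=2^M|S|^\theta$. Call a cell $\tau$ \emph{heavy} at $x\in S$ if $|S\cap(x+U_\tau)|>\Lambda$. By the pigeonhole principle, there is $S'\subseteq S$ with $|S'|\ge2^{-M}|S|$ whose elements all have the same set $\Hc$ of heavy cells.

If $\tau\in\Hc$, every coset of $U_\tau$ that meets $S'$ contains more than $\Lambda$ elements of $S$. The number of these cosets is thus less than
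\[
|S|/\Lambda=2^{-M}|S|^{1-\theta}\le|S'|^{1-\theta}.
\]
By Step~4 and Lemma~\ref{lem:BL} applied to $S'$, the set $\Hc$ does not contain $T$ pairwise disjoint cells.

Take a maximal pairwise disjoint family in $\Hc$. It has at most $T-1$ members, and every cell of $\Hc$ shares a corner with one of them. Choose $S''\subseteq S'$ with $|S''|\ge d^{-(T-1)}|S'|$ on which coordinate $\kappa(\tau)$ is constant for each member $\tau$ of the family.

By \eqref{eq:guard}, no cell of $\Hc$ produces an edge inside $S''$. So every neighbor in $S''$ of a node $x\in S''$ lies in $S\cap(x+U_\tau)$ for a cell $\tau$ that is not heavy at $x$. Each of these sets contains $x$ and has at most $\Lambda$ elements. Closed neighborhoods in $\Gamma|_{S''}$ therefore have at most $M\Lambda$ nodes, and a greedy choice gives
\[
\alpha(S)\ge\frac{|S''|}{M\Lambda}\ge\frac{|S|^{1-\theta}}{M4^Md^{T-1}}.
\]
This proves (b) once $d\ge M4^M$.
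\end{IEEEproof}

Lemma~\ref{lem:key} says nothing about very small sets. To handle them we intersect $\Gamma$ with an orthogonality graph. The cost in rank is controlled by the classical Frobenius factorization for point--hyperplane incidence matrices.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sparse}]
We may assume that $\eps<1-1/b$. Choose positive integers $\ell$ and $k$ with $\log(8\ell)/\ell<\eps/2$ and $k>8/\eps$. Put
\[
N=8\ell k^4,\qquad g=\lfloor N(1-1/b-3/k)\rfloor .
\]
Then $g\ge1$ and
\begin{equation}\label{eq:param}
\frac1b+\frac3k\le1-\frac gN\le\frac1b+\frac4k .
\end{equation}
In particular, $\theta=g/N+2/k$ satisfies $1-\theta\ge1/b+1/k$.

Let $n$ be large. By Bertrand's postulate there is a prime $d$ with $n\le d^N\le2^Nn$. Choose $q=2^\nu$ with $d^N\le q^\ell<2^\ell d^N$. Keep any $n$ nodes of the graph $\Gamma$ of Lemma~\ref{lem:key} and identify them with $[n]$. Let $F$ be a graph on $[n]$ that satisfies Lemma~\ref{lem:orth}(a) for a nondegenerate alternating form. Such a form is symmetric in characteristic two. Let $G$ consist of the edges common to $\Gamma$ and $F$.

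If $|S|\le q^{1/4}$, then $G|_S$ is $16\ell$-colorable. This gives $|S|\le16\ell\,\alpha(S)^b$. It also gives $\omega(G)\le16\ell$ once $q^{1/4}\ge16\ell+1$. If instead $|S|>q^{1/4}\ge d^{2k^4}$, then $d^{2k^3}\le|S|^{1/k}$. Independent sets of $\Gamma$ are independent in $G$, so Lemma~\ref{lem:key}(b) yields
\[
\alpha(S)\ge|S|^{1-\theta-1/k}\ge|S|^{1/b}.
\]
The first two properties thus hold with $K=16\ell$.

For the third, consider the matrix
\[
B_{ij}=1-\langle v_i,v_j\rangle^{q-1}=1-\prod_{u=0}^{\nu-1}\langle v_i,v_j\rangle^{2^u}.
\]
Its entries lie in $\F_2$. It fits $F$, because $\langle v,v\rangle=0$ for every $v$. Squaring is an automorphism of $\F_q$, so each matrix $(\langle v_i,v_j\rangle^{2^u})$ has rank at most $8\ell$. Hence
\[
\operatorname{rank}B\le1+(8\ell)^\nu=1+q^{\log(8\ell)}.
\]
The entrywise product of $B$ and the matrix from Lemma~\ref{lem:key}(a), restricted to the chosen nodes, fits $G$. By \eqref{eq:param}, its rank is at most
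\[
Md^{N-g}\bigl(1+q^{\log(8\ell)}\bigr)=O\bigl(n^{1/b+4/k+\log(8\ell)/\ell}\bigr).
\]
The exponent is less than $1/b+\eps$, which completes the proof.
\end{IEEEproof}

\section{Directed Graphs}

In a directed graph, a clique is a set whose pairs are joined in both directions. We now let $\alpha(G)$ be the largest size of an acyclic induced subgraph. Ramsey numbers and types are defined with these meanings, as in \cite{CH}. Inequality \eqref{eq:type}, Proposition~\ref{prop:greedy}, and the bound $\alpha\le\beta\le\cc$ remain valid. Undirected graphs are a special case, so Theorem~\ref{thm:main} holds for directed graphs as well.

Keeping $a$ and $b$ separate also lets us treat messages of different lengths.

\begin{theorem}\label{thm:weighted}
Let $a,b\ge1$ and $h=\max(a,b)>1$, and let $\Gc$ be a hereditary class of directed graphs of type $(a,b)$. Let $G\in\Gc$ have $n\ge2$ nodes, let message $j$ have $t_j\ge1$ bits, and let $r$ be the least length of an index code for these messages. Then there is a code made of clique parities with length
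\[
\begin{cases}O(n^{1-1/h})\,r&\text{if }a\ne b,\\ O(n^{1-1/h}\log n)\,r&\text{if }a=b.\end{cases}
\]
The implied constants do not depend on $t_1,\dots,t_n$.
\end{theorem}

\begin{IEEEproof}
Suppose that $G|_S$ is acyclic and the messages outside $S$ are fixed. Then the messages in $S$ can be decoded one after another from the broadcast, so $\sum_{j\in S}t_j\le r$, as in \cite{BBJK}.

Put $S_u=\{j:t_j\ge u\}$. It follows that $S_u$ is empty for $u>r$, and that $\alpha(S_u)\le r/u$ whenever it is nonempty. For each $u$, cover $G|_{S_u}$ optimally by cliques, and send the parity of the $u$th bits in each clique.

Write $\xi_m=(C/m)^{1/b}$ and $f_m(x)=\min\{1,(\xi_m/x)^{b/a}\}$. The function $f_m$ is nonincreasing, so by \eqref{eq:greedy} the total length is at most
\[
\sum_{m=1}^n\sum_{u=1}^r f_m(u/r)\le r\sum_{m=1}^n\int_0^1f_m(x)\,dx .
\]
The integral is at most $\frac{a}{a-b}(C/m)^{1/a}$ if $b<a$, and at most $\frac{b}{b-a}(C/m)^{1/b}$ if $b>a$. If $a=b$, it is at most $(1+\ln n)(C/m)^{1/b}$. Summing over $m$ completes the proof.
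\end{IEEEproof}

For $a\ne b$, time sharing among cliques therefore approximates the entire capacity region within $O(n^{1-1/h})$. By Corollary~\ref{cor:exp}(ii), this exponent is optimal already for messages of equal length.

\end{document}
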